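\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newcommand{\T}{{\rm T}}
\newcommand{\e}{{\rm e}}
\newcommand{\ii}{{\rm i}}
\newcommand{\Vin}{V_{\rm in}}
\newcommand{\hS}{\widehat{S}}
\DeclareMathOperator{\arcosh}{arcosh}
\DeclareMathOperator{\sn}{sn}
\DeclareMathOperator{\dn}{dn}

\title{Sharp error bounds and choice of the nonlinear transformation in the complex moment-based method for interior singular triplets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Imakura and Sakurai compute the singular triplets in an interval $[a,b]$ from complex moments taken after a nonlinear transformation.
Their error theorem covers only the untransformed method.
For the trapezoidal rule on an ellipse and in exact arithmetic, we prove error bounds for general analytic transformations.
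The bounds need a rank condition, unique nearest preimages of the leading singular values and sufficiently many quadrature points.
Their constants do not depend on the norm of the matrix, and their exponent is sharp.
We then show that a universal covering map is the asymptotically best fixed transformation for one iteration with at least two moments.
If the subspace can hold all singular values within a relative distance $\delta$ of the interval, and these are simple, this map needs asymptotically $O(\log\log(b/a)+\log(1/\delta))$ linear systems per digit for almost every input matrix.
For block size at least two, a two-valued transformation removes the dependence on $b/a$.
Its rate is the best possible in the worst case for non-real shifts fixed in advance.
\end{abstract}

\section{Introduction}
Let $A\in\mathbb{R}^{m\times n}$ $(m\geq n)$ have the singular value decomposition
\[
 A=U\Sigma V^\T=\sum_{i=1}^n\sigma_i\bm u_i\bm v_i^\T .
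\]
We are interested in the triplets
\begin{equation}
 (\sigma_i,\bm u_i,\bm v_i),\quad \sigma_i\in[a,b],\quad 0<a<b .
 \label{eq:target}
\end{equation}
Contour integral methods \cite{SS,Polizzi} reduce such problems to shifted linear systems that can be solved in parallel.
Related solvers for singular values are studied in \cite{IS,JZ,LSS}.

The block SS--SVD method of Imakura and Sakurai \cite{IS} forms $M$ moments of a block of $L$ vectors, using $N$ quadrature points and $\ell$ iterations.
Its distinctive feature is a transformation $z=g(t)$ of the integration variable.
In their experiments, $g=\exp$ greatly improves the accuracy for singular values spread over many orders of magnitude.
Their main theorem \cite[Theorem~3]{IS}, like its predecessor for eigenvalue problems \cite{IDS}, requires the moments to span a block Krylov subspace of $A^\T A$.
A nonlinear transformation destroys this structure, and \cite[Section~3.3]{IS} gives only a heuristic argument for that case.

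To our knowledge, later work has left this gap open.
The estimates of \cite{CEMMR,KS} for Gaussian input matrices concern exact block Krylov subspaces.
Jia and Liu \cite{JL} analyse polynomial approximations of the moments without a transformation.
The Zolotarev filters of \cite{GPTV,LY} use no higher moments, and they are designed to be small on the negative real axis as well, where $A^\T A$ has no eigenvalues.

In this paper, we prove the following results for the trapezoidal rule on an ellipse.
\begin{itemize}
\item Theorem~\ref{thm:main} is an explicit error bound for general analytic $g$.
It assumes a rank condition, unique nearest preimages of the leading singular values and an explicit lower bound on $N$.
Unlike the constants in \cite{IS}, its constants do not grow with $\|A\|_2$.
\item Theorem~\ref{thm:sharp} proves the estimate expected in \cite{IS} as $N\to\infty$, with a matching lower bound for generic input matrices.
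It assumes unique nearest preimages of all singular values.
This holds for $g=\exp$ if $A$ has full rank and the ellipse is not too tall.
\item Theorem~\ref{thm:cover} determines the best convergence rate over all transformations independent of $N$ whose contour separates the target from the unwanted spectrum, for $\ell=1$ and $M\geq2$.
All experiments on singular triplets in \cite{IS} use $\ell=1$ and $M=4$.
\item Theorem~\ref{thm:fold} shows that, for $L\geq2$, a two-valued transformation reaches the worst-case limit for methods with non-real shifts fixed in advance.
\end{itemize}
Accelerating the quadrature of resolvents by conformal maps is an idea of Hale, Higham and Trefethen \cite{HHT}.
Costin and Dunne \cite{CD} showed that uniformizing maps are optimal in a different problem, the continuation of truncated Taylor series.

Section~\ref{sec:method} recalls the method and its known error bound.
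Section~\ref{sec:error} contains the error analysis, and Section~\ref{sec:opt} constructs the new transformations.
Section~\ref{sec:compare} compares the rates, and Section~\ref{sec:concl} gives conclusions.

We write $\mathcal R(X)$ for the range of $X$ and $T_k$ for the Chebyshev polynomial of the first kind.
We set $C=A^\T A$ and $\lambda_j=\sigma_j^2$.
The relation $x\asymp y$ means that $x/y$ lies between two positive constants.

\section{Complex moment-based method for interior singular triplets}
\label{sec:method}
Each $t\in\mathbb C$ has the form $t=\cosh(\xi+\ii\theta)$ with a unique $\xi=\xi(t)\geq0$, and
\begin{equation}
 \cosh\xi(t)=\tfrac12(|t-1|+|t+1|),\quad \sinh\xi(t)\geq|{\rm Im}\,t| .
 \label{eq:xi}
\end{equation}
The set $E_\eta=\{t:\xi(t)<\eta\}$ is the interior of an ellipse with foci $\pm1$.
Fix $\xi_0>0$.
Throughout, $N\geq M$ is even.
The trapezoidal rule on $\partial E_{\xi_0}$ is
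\[
 Q_N[h]=\sum_{j=1}^N\omega_jh(t_j),\quad t_j=\cosh\zeta_j,\quad
 \omega_j=\frac{\sinh\zeta_j}{N},\quad
 \zeta_j=\xi_0+\frac{2\pi\ii}{N}\Big(j-\frac12\Big).
\]
A \emph{transformation} is a nonconstant holomorphic function $g$ on some $E_\Xi$, $\xi_0<\Xi\leq\infty$, that is real on the real axis.

Starting from $\hS_0^{(0)}=\Vin\in\mathbb R^{n\times L}$, the method computes
\begin{equation}
 \hS_k^{(\ell)}=\sum_{j=1}^N\omega_j\,t_j^k\,g'(t_j)\,(g(t_j)I-C)^{-1}\hS_0^{(\ell-1)}
 \label{eq:method}
\end{equation}
and sets $\hS^{(\ell)}=[\hS_0^{(\ell)},\dots,\hS_{M-1}^{(\ell)}]$.
The approximate singular values are those of $A\widetilde V$, where $\widetilde V$ is an orthonormal basis of $\mathcal R(\hS^{(\ell)})$.
As in \cite[Theorem~3]{IS}, we assume exact arithmetic and no low-rank truncation.

The contours of \cite[Section~4]{IS} are affine images of $\partial E_{\xi_0}$ with aspect ratio $\tanh\xi_0=0.1$, and the weights used there contain the factor $g'(t_j)$.
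After absorbing the affine map into $g$, the two algorithms of \cite{IS} correspond to
\[
 g_{\rm lin}(t)=\frac{a^2+b^2}{2}+\frac{b^2-a^2}{2\cosh\xi_0}\,t,\qquad
 g_{\exp}(t)=ab\,\e^{\rho t},\quad \rho=\frac{\log(b/a)}{\cosh\xi_0}.
\]

Replacing $t^k$ by $T_k(t)$ does not change the subspace.
With the real filter functions $f_k(\lambda)=Q_N[T_kg'/(g-\lambda)]$, we therefore have
\begin{equation}
 \mathcal R(\hS^{(\ell)})=\Big\{\sum_{k=0}^{M-1}f_k(C)f_0(C)^{\ell-1}\Vin\bm c_k:\ \bm c_k\in\mathbb R^L\Big\}.
 \label{eq:range}
\end{equation}
Let $\mathcal P_U^{(\ell)}$ and $\mathcal P_V^{(\ell)}$ be the orthogonal projectors onto $\mathcal R(A\hS^{(\ell)})$ and $\mathcal R(\hS^{(\ell)})$.
In this notation, the known result reads as follows.

\begin{theorem}[{\cite[Theorem~3]{IS}}]
\label{thm:IS}
Let $g$ be affine, and order the triplets by decreasing $|f_0(\lambda_j)|$.
Let $K=[\Vin,C\Vin,\dots,C^{M-1}\Vin]$, and suppose that its orthogonal projection onto ${\rm span}\{\bm v_1,\dots,\bm v_{LM}\}$ has rank $LM$.
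For $i\leq LM$, let $\bm k_i\in\mathcal R(K)$ be the vector that projects to $\bm v_i$.
Put
\[
 \alpha_i=\max_{j>LM}\frac{\sigma_j}{\sigma_i},\quad
 \beta_i=\|\bm k_i-\bm v_i\|_2,\quad
 \varrho_i=\max_{j>LM}\Big|\frac{f_0(\lambda_j)}{f_0(\lambda_i)}\Big| .
\]
Then $\|(I-\mathcal P_V^{(\ell)})\bm v_i\|_2\leq\beta_i\varrho_i^\ell$ and $\|(I-\mathcal P_U^{(\ell)})\bm u_i\|_2\leq\alpha_i\beta_i\varrho_i^\ell$.
\end{theorem}

Here $\alpha_i$ can grow like $\|A\|_2$ and $\beta_i$ like $\|A\|_2^{2M-2}$.

\section{Error analysis with a nonlinear transformation}
\label{sec:error}
We first estimate the filter functions.
We then derive the error bound and examine its sharpness.

\subsection{Estimates of the filter functions}
The kernel $g'/(g-\lambda)$ is a logarithmic derivative.
This allows us to combine the usual aliasing formula for the trapezoidal rule \cite{TW} with an estimate of Borel--Carath\'eodory type.

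\begin{proposition}
\label{prop:log}
Let $\eta>\xi_0$, and let $h$ be holomorphic and zero-free in $E_\eta$ and real on the real axis.
Write $\log(\pm h)=\sum_{l\geq0}c_lT_l$ with real $c_l$, and put $\gamma_l=lc_l$.
Then, for $0\leq k<N$,
\begin{equation}
 Q_N[T_kh'/h]=\frac12\sum_{q\geq1}(-1)^q\sinh(qN\xi_0)\,(\gamma_{qN-k}+\gamma_{qN+k}).
 \label{eq:alias}
\end{equation}
If $h$ is bounded and $N(\eta-\xi_0)\geq1$, then
\begin{equation}
 |Q_N[T_kh'/h]|\leq6N\Lambda(h)\,\e^{k\eta-N(\eta-\xi_0)},\quad
 \Lambda(h):=\log\frac{\sup_{E_\eta}|h|}{\min_{[-1,1]}|h|}.
 \label{eq:logbound}
\end{equation}
\end{proposition}
\begin{proof}
The Chebyshev series converges locally uniformly in $E_\eta$, so it may be differentiated termwise.
We have
\[
 \omega_jT_k(t_j)T_l'(t_j)=\frac{l}{2N}\big(\sinh((l+k)\zeta_j)+\sinh((l-k)\zeta_j)\big).
\]
For an integer $l'$, the mean of $\sinh(l'\zeta_j)$ over $j$ equals $(-1)^q\sinh(qN\xi_0)$ if $l'=qN$, and it vanishes if $N$ does not divide $l'$.
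Since $l-k>-N$, this gives \eqref{eq:alias}.

For $0<\eta'<\eta$, the function
\[
 \log\sup_{E_\eta}|h|-\log|h(\cosh(\eta'+\ii\theta))|
 =\log\sup_{E_\eta}|h|-\sum_{l\geq0}c_l\cosh(l\eta')\cos l\theta
\]
is nonnegative.
Its mean is at most $\Lambda(h)$, because $c_0$ is the mean of $\log|h(\cos\theta)|$.
The cosine coefficients of a nonnegative function are bounded in modulus by twice its mean.
Letting $\eta'\to\eta$, we get $|c_l|\leq4\Lambda(h)\e^{-l\eta}$ for $l\geq1$.
With $x=\e^{-N(\eta-\xi_0)}\leq1/\e$, the modulus of \eqref{eq:alias} is thus at most $2N\Lambda(h)\e^{k\eta}\sum_{q\geq1}qx^q$.
The last sum is at most $3x$.
\end{proof}

We call a real number $\lambda$ \emph{regular} if, for some $\eta\in(\xi_0,\Xi)$, the function $g-\lambda$ has exactly one zero $s$ in $E_\eta$, counted with multiplicity.
This nearest preimage $s$ is real, because non-real zeros come in conjugate pairs.
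The \emph{depth} of $\lambda$ is
\[
 D(\lambda)=\max\{\xi(s)-\xi_0,0\}<\eta-\xi_0 .
\]
The function $h_\lambda(t)=(g(t)-\lambda)/(t-s)$ is bounded and zero-free in $E_\eta$.
Note that $g$ need not be injective.

\begin{proposition}
\label{prop:regular}
Let $\lambda$ be regular, with $s$ and $\eta$ as above, and let $N\geq\max\{1/\xi_0,1/(\eta-\xi_0)\}$.
Put $r(s)=Q_N[1/(t-s)]$.
Then $\frac13\leq r(s)\,\e^{ND(\lambda)}\leq3$, and for $0\leq k<N$,
\[
 \Big|\frac{f_k(\lambda)}{r(s)}-T_k(s)\Big|
 \leq18N\Lambda(h_\lambda)\,\e^{k\eta-N(\eta-\xi_0-D(\lambda))}.
\]
\end{proposition}
\begin{proof}
We use the known formula (cf.\ \cite{GPTV})
\[
 r(s)=\frac{\sinh N\xi_0}{\cosh N\xi_0+T_N(s)} .
\]
It holds because both sides vanish at infinity and have only the simple poles $t_j$, with residues $-\omega_j$.
The denominator is positive and at most $2\e^{ND(\lambda)}\cosh N\xi_0$.
Since $\frac12\tanh1>\frac13$, the lower bound follows.
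For $|s|\leq1$ we have $r(s)\leq\coth(N\xi_0/2)<3$, and for $|s|>1$ we have $r(s)\leq\e^{-ND(\lambda)}$.

The preceding proof shows that $Q_N[T_l']=0$ for $l<N$.
Hence $Q_N$ annihilates the polynomial $(T_k(t)-T_k(s))/(t-s)$.
From $g'/(g-\lambda)=1/(t-s)+h_\lambda'/h_\lambda$, we obtain
\[
 f_k(\lambda)=T_k(s)r(s)+Q_N[T_kh_\lambda'/h_\lambda].
\]
Now apply \eqref{eq:logbound} and divide by $r(s)$.
\end{proof}

\subsection{Error bounds}
For a regular $\lambda_j$, let $s_j$, $\eta_j$, $D_j$ and $\Lambda_j=\Lambda(h_{\lambda_j})$ denote the quantities above.
We associate with $\lambda_j$ the row vector
\begin{equation}
 [\,T_0(s_j)\bm w_j^\T,\ \dots,\ T_{M-1}(s_j)\bm w_j^\T\,],\quad \bm w_j=\Vin^\T\bm v_j .
 \label{eq:row}
\end{equation}
For $\eta\in(\xi_0,\Xi)$, we define constants that depend only on $g$ and $\eta$:
\[
 G=\sup_{E_\eta}|g|,\quad
 \Delta={\rm dist}\big(g([-1,1]),\,\mathbb R\setminus g(E_\eta)\big),\quad
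 \Lambda=\log(1+2G/\Delta).
\]
Since $g(E_\eta)$ is open and omits $\pm G$, we have $0<\Delta\leq G$ and $\Lambda>1$.

\begin{theorem}
\label{thm:main}
Let $g$ be a transformation, $d\leq LM$, $\eta\in(\xi_0,\Xi)$ and $D=\eta-\xi_0$.
Suppose that the triplets can be numbered so that the following hold.
\begin{itemize}
\item[{\rm(A1)}] The values $\lambda_1,\dots,\lambda_d$ are regular, and $\lambda_j\notin g(E_\eta)$ for $j>d$.
\item[{\rm(A2)}] The matrix $W\in\mathbb R^{d\times LM}$ with the rows \eqref{eq:row}, $j\leq d$, has rank $d$.
Put $\beta=\sqrt M\,\|\Vin\|_2/\sigma_{\min}(W)$.
\item[{\rm(A3)}] $N\geq\max\{1/\xi_0,\,1/D,\,\max_{j\leq d}1/(\eta_j-\xi_0)\}$, and
\[
 \varepsilon_N:=18N\max_{j\leq d}\Lambda_j\e^{(M-1)\eta_j-N(\eta_j-\xi_0-D_j)}\leq\frac1{2+2\beta}.
\]
\end{itemize}
Then, for all $\ell\geq1$ and $i\leq d$,
\begin{equation}
 \|(I-\mathcal P_V^{(\ell)})\bm v_i\|_2\leq
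 \mathcal E_i:=\beta\,\e^{(M-1)\eta}\big(36N\Lambda\,\e^{-N(D-D_i)}\big)^\ell .
 \label{eq:main}
\end{equation}
If $\sigma_i>0$, then also
\[
 \|(I-\mathcal P_U^{(\ell)})\bm u_i\|_2\leq\frac{2\sqrt G}{\sigma_i}\,\mathcal E_i,\qquad
 \min_{\widehat\sigma}\frac{|\widehat\sigma^2-\sigma_i^2|}{\widehat\sigma^2+\sigma_i^2}
 \leq\max\Big\{1,\frac{2\sqrt G}{\sigma_i}\Big\}\mathcal E_i,
\]
where $\widehat\sigma$ ranges over the approximate singular values.
\end{theorem}
\begin{proof}
The points $t_j$ are not real, so by (A1) no shift $g(t_j)$ is an eigenvalue of $C$.

Let $W_N$ be obtained from $W$ by replacing $T_k(s_j)$ with $f_k(\lambda_j)/r(s_j)$.
By Proposition~\ref{prop:regular}, each of the $M$ column blocks of $W_N-W$ has norm at most $\varepsilon_N\|\Vin\|_2$.
Hence
\[
 \|W_N-W\|_2\leq\varepsilon_N\beta\,\sigma_{\min}(W)\leq\sigma_{\min}(W)/2 .
\]
The minimum norm solution $\bm c=[\bm c_0;\dots;\bm c_{M-1}]$ of $W_N\bm c=\bm e_i$ therefore exists, and $\|\Vin\|_2\sum_k\|\bm c_k\|_2\leq2\beta$.
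Proposition~\ref{prop:regular} and $\varepsilon_N\leq\frac12$ also give $f_0(\lambda_i)\geq r(s_i)/2$, so
\[
 \tau:=r(s_i)f_0(\lambda_i)^{\ell-1}\geq2\big(\e^{-ND_i}/6\big)^\ell .
\]
By \eqref{eq:range}, the vector
\[
 \bm y=\frac1\tau\sum_{k=0}^{M-1}f_k(C)f_0(C)^{\ell-1}\Vin\bm c_k
\]
lies in $\mathcal R(\hS^{(\ell)})$.
The equation $W_N\bm c=\bm e_i$ implies that $\bm y=\bm v_i+\bm x$ with $\bm x\in{\rm span}\{\bm v_j:j>d\}$.

Let $j>d$.
The function $h=g-\lambda_j$ is zero-free in $E_\eta$.
With $\Delta_j=\min_{[-1,1]}|h|\geq\Delta$, we have $\sup_{E_\eta}|h|\leq\Delta_j+2G$, and so
\[
 \Lambda(h)\leq\log(1+2G/\Delta_j)\leq\Lambda .
\]
We claim that $\sqrt{\lambda_j}\,\Lambda(h)\leq2\sqrt G\,\Lambda$.
This is clear for $\lambda_j\leq4G$.
For $\lambda_j>4G$, we have $\Delta_j\geq3\lambda_j/4$, whence $\sqrt{\lambda_j}\,\Lambda(h)\leq8G/(3\sqrt{\lambda_j})\leq\frac43\sqrt G$.
Now \eqref{eq:logbound} yields, for $k<M$,
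\[
 |f_k(\lambda_j)f_0(\lambda_j)^{\ell-1}|\leq B,\qquad
 \sigma_j|f_k(\lambda_j)f_0(\lambda_j)^{\ell-1}|\leq2\sqrt G\,B,
\]
where $B=\e^{(M-1)\eta}(6N\Lambda\e^{-ND})^\ell$.
Consequently,
\[
 \|\bm x\|_2\leq2\beta B/\tau\leq\mathcal E_i,\qquad \|A\bm x\|_2\leq2\sqrt G\,\mathcal E_i .
\]
Since $A\bm y/\sigma_i=\bm u_i+A\bm x/\sigma_i$, both bounds for the vectors follow.

For the singular values, we use the inner product defined by $C+\lambda_iI$, with norm $\|\cdot\|_*$.
The matrix $Y=(C+\lambda_iI)^{-1}(C-\lambda_iI)$ is self-adjoint for this inner product and has norm at most one.
Its compression to $\mathcal R(\hS^{(\ell)})$ has the eigenvalues $(\widehat\sigma^2-\lambda_i)/(\widehat\sigma^2+\lambda_i)$.
Because $Y\bm y=Y\bm x$, one of them has modulus at most $\|\bm x\|_*/\|\bm y\|_*$.
Finally, $\|\bm x\|_*^2\leq(4G+\lambda_i)\mathcal E_i^2$ and $\|\bm y\|_*^2\geq2\lambda_i$.
\end{proof}

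The singular values with $j>d$ enter Theorem~\ref{thm:main} only through the condition $\lambda_j\notin g(E_\eta)$.
Their number, size and clustering affect neither the bound nor (A3).
Condition (A3) holds for all large $N$, since $\varepsilon_N$ decays exponentially.
For affine $g$, we have $\varepsilon_N=0$.

Condition (A2) plays the role of the rank assumption in Theorem~\ref{thm:IS}.
Any set of at most $LM$ rows \eqref{eq:row}, in which no value $s_j$ occurs more than $L$ times, is independent for almost every $\Vin$.
We recall the standard argument (cf.\ \cite[Corollary~8]{KS}).
Sort the $s_j$, and let the $\bm w_j$ run cyclically through the unit vectors of $\mathbb R^L$.
The matrix then splits into $L$ Vandermonde-type blocks, each with at most $M$ distinct nodes.
So some maximal minor is a nonzero polynomial in the entries of $\Vin$.

\subsection{Sharpness and the exponential transformation}
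If all $\lambda_j$ are regular, we set $g^{-1}(C)=V{\rm diag}(s_j)V^\T$ and let $X\in\mathbb R^{n\times LM}$ have the rows \eqref{eq:row}.
Then $\mathcal R(VX)$ is the block Krylov subspace of $g^{-1}(C)$ on which the heuristic of \cite{IS} is based.

\begin{theorem}
\label{thm:sharp}
Let all $\lambda_j$ be regular and ordered by increasing depth.
Let $d=LM<n$, suppose that $W$ is nonsingular, and put $Z=XW^{-1}$.
For $i\leq d$ with $\sigma_i>0$, define $\alpha_i,\beta_i,\varrho_i$ as in Theorem~\ref{thm:IS}, with $g^{-1}(C)$ in place of $C$ in the matrix $K$.
Then, for fixed $\ell$ and $N\to\infty$, we have $\varrho_i\asymp\e^{-N(D_{d+1}-D_i)}$ and
\[
 \|(I-\mathcal P_V^{(\ell)})\bm v_i\|_2\leq(\beta_i+o(1))\varrho_i^\ell,\quad
 \|(I-\mathcal P_U^{(\ell)})\bm u_i\|_2\leq\alpha_i(\beta_i+o(1))\varrho_i^\ell .
\]
If $Z_{d+1,i}\neq0$, then $\|(I-\mathcal P_V^{(\ell)})\bm v_i\|_2\asymp\varrho_i^\ell$.
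\end{theorem}
\begin{proof}
By Proposition~\ref{prop:regular}, $f_0(\lambda_j)\asymp\e^{-ND_j}$ and $f_k(\lambda_j)/f_0(\lambda_j)\to T_k(s_j)$.
The first relation gives the order of $\varrho_i$.
Replace $T_k(s_j)$ by $f_k(\lambda_j)/f_0(\lambda_j)$ in $X$ and $W$, and let $Z_N$ be the matrix that results from $Z$.
Then $Z_N\to Z$, the first $d$ rows of $Z_N$ form the identity, and \eqref{eq:range} gives
\[
 \mathcal R(\hS^{(\ell)})=\mathcal R(f_0(C)^\ell VZ_N).
\]
The vector $f_0(C)^\ell VZ_N\bm e_i/f_0(\lambda_i)^\ell$ equals $\bm v_i+\bm x$, where $\bm x\in{\rm span}\{\bm v_j:j>d\}$ and $\|\bm x\|_2\leq\varrho_i^\ell\|VZ_N\bm e_i-\bm v_i\|_2$.
Since $VZ\bm e_i=\bm k_i$ and $\|A\bm x\|_2\leq\alpha_i\sigma_i\|\bm x\|_2$, both upper bounds follow.

For the lower bound, observe that
\[
 \bm z=\bm v_{d+1}-\sum_{j\leq d}(Z_N)_{d+1,j}\Big(\frac{f_0(\lambda_{d+1})}{f_0(\lambda_j)}\Big)^\ell\bm v_j
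\]
is orthogonal to every column of $f_0(C)^\ell VZ_N$.
Therefore $\|(I-\mathcal P_V^{(\ell)})\bm v_i\|_2\geq|\bm z^\T\bm v_i|/\|\bm z\|_2$.
Here $\|\bm z\|_2=O(1)$, and $|\bm z^\T\bm v_i|\asymp\varrho_i^\ell$ if $Z_{d+1,i}\neq0$.
\end{proof}

Suppose that no singular value has multiplicity greater than $L$.
Then any $d$ rows of $X$ are independent for almost every $\Vin$.
In that case $W$ is nonsingular, and $Z_{d+1,i}\neq0$ by Cramer's rule.
If $D_{d+1}>0$, Theorem~\ref{thm:main} applies with $D=D_{d+1}$, so the exponent in \eqref{eq:main} cannot be improved.

For $g_{\exp}$, the preimages of $\lambda>0$ are simple and form the set $s+(2\pi\ii/\rho)\mathbb Z$, where $s=\rho^{-1}\log(\lambda/(ab))$.
By \eqref{eq:xi}, $\xi(s+\ii y)$ increases strictly with $|y|$.
Hence every $\lambda>0$ is regular, with $\eta=\xi(s+2\pi\ii/\rho)$, provided that
\begin{equation}
 \rho\sinh\xi_0=\tanh\xi_0\,\log(b/a)<2\pi .
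 \label{eq:expcond}
\end{equation}
For the aspect ratio used in \cite{IS}, this holds whenever $b/a\leq10^{27}$.
Theorem~\ref{thm:sharp} then applies to matrices of full rank.
Theorem~\ref{thm:main} also allows zero singular values, since $g_{\exp}$ omits $0$.

\section{Improvement techniques using optimal transformations}
\label{sec:opt}
We now use the error bound to choose $g$.
Fix $\delta>0$ and put
\[
 a_-=\frac{a}{\sqrt{1+\delta}},\quad b_+=b\sqrt{1+\delta},\quad
 F=[0,a_-^2]\cup[b_+^2,\infty),\quad \mathcal U=\mathbb C\setminus F .
\]
Let $\nu$ be the number of shifted block systems solved, with conjugate shifts counted separately.
For \eqref{eq:method}, $\nu=N\ell$.

We say that a method \emph{attains the rate} $\kappa>0$ if the following holds.
For every $A$ that has at most $LM$ singular values in $(a_-,b_+)$, all of them simple, and for almost every $\Vin$, each triplet \eqref{eq:target} satisfies
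\[
 \|(I-\mathcal P_V^{(\ell)})\bm v_i\|_2+\|(I-\mathcal P_U^{(\ell)})\bm u_i\|_2=O(\e^{-\kappa\nu})
\]
as $N\to\infty$, with $g,\xi_0,L,M,\ell$ fixed.
Theorem~\ref{thm:main} gives a sufficient condition.
\begin{itemize}
\item[(R)] Suppose that all points of $(a_-^2,b_+^2)$ are regular, that those of $[a^2,b^2]$ have depth $0$, and that $g(E_\eta)\subset\mathcal U$.
Then \eqref{eq:method} attains every rate below $\eta-\xi_0$.
\end{itemize}

\subsection{Conformal maps of an ellipse}
The modulus of a ring domain is the logarithm of the ratio of the radii of a conformally equivalent annulus.
Let $\mu(x)$ be the modulus of the unit disk slit along $[0,x]$.
We use the following classical facts \cite[Chapter~II]{LV}.
By Gr\"otzsch's theorem, a ring domain in the unit disk that separates $0$ and $x$ from the unit circle has modulus at most $\mu(x)$.
The function $\mu$ is strictly decreasing, and
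\[
 \mu(x)\,\mu\Big(\frac{1-x}{1+x}\Big)=\frac{\pi^2}2,\qquad \log\frac1x<\mu(x)<\log\frac4x .
\]

Let $\mathbb H$ be the right half-plane and $p>1$.
The map $z\mapsto(pz-1)/(pz+1)$ shows that $\mathbb H\setminus[1/p,p]$ has modulus
\begin{equation}
 \mathsf m(p):=\mu\Big(\frac{p^2-1}{p^2+1}\Big),\qquad
 4\log p<\frac{\pi^2}{\mathsf m(p)}<4\log(2p).
 \label{eq:m}
\end{equation}
Let $H_p$ map $E_{\mathsf m(p)}$ conformally onto $\mathbb H$, with $H_p(0)=1$ and $H_p'(0)>0$.
By uniqueness, $H_p$ is real and increasing on the real axis, and $H_p(-t)=1/H_p(t)$.
Since $E_\eta\setminus[-1,1]$ has modulus $\eta$, it follows that $H_p(\pm1)=p^{\pm1}$.
This map has a closed form in terms of the Jacobi function $\sn$ \cite[Chapter~VI]{Nehari}.

\subsection{The optimal single-valued transformation}
Consider the Jacobi functions of modulus $\mathsf k=(1-a_-^2/b_+^2)^{1/2}$, with quarter periods $\mathsf K$ and $\mathsf K'$.
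The function $\Pi(u)=a_-^2/\dn^2u$ maps the rectangle with vertices $0,\mathsf K,\mathsf K+\ii\mathsf K',\ii\mathsf K'$ conformally onto a half-plane.
It sends these vertices to $a_-^2,b_+^2,\infty,0$ \cite[Chapter~VI]{Nehari}.
By reflection in the horizontal sides, $\Pi$ is a universal covering of $\mathcal U$ by the strip $\mathcal B=\{0<{\rm Re}\,u<\mathsf K\}$, with fibres $u+2\ii\mathsf K'\mathbb Z$.
Moreover, $\Pi(\mathsf K-u)=a^2b^2/\Pi(u)$.

Define $u_0\in(0,\mathsf K/2)$ by $\Pi(u_0)=a^2$, and set
\[
 p_*=\cot\frac{\pi u_0}{2\mathsf K},\qquad \kappa_*=\mathsf m(p_*),\qquad
 \widetilde\Pi(z)=\Pi\Big(\frac{2\mathsf K}\pi\arctan z\Big).
\]
Then $\widetilde\Pi:\mathbb H\to\mathcal U$ is a covering.
It maps $(0,\infty)$ increasingly onto $(a_-^2,b_+^2)$ and $[1/p_*,p_*]$ onto $[a^2,b^2]$.
We propose the transformation
\[
 g_*=\widetilde\Pi\circ H_{p_*}:E_{\kappa_*}\to\mathcal U .
\]

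We call a pair $(g,\xi_0)$ \emph{separating} if
\[
 [a^2,b^2]\subset g([-\cosh\xi_0,\cosh\xi_0])\quad\mbox{and}\quad g(\overline E_{\xi_0})\cap F=\emptyset .
\]
This says that the contour encloses the target and no preimage of $F$.
The pair $(g_*,\xi_0)$ is separating for every $\xi_0<\kappa_*$.

\begin{theorem}
\label{thm:cover}
\begin{itemize}
\item[{\rm(i)}] For all $L,M,\ell$ and all sufficiently small $\xi_0$, the method with $g_*$ attains every rate below $\kappa_*-\xi_0$.
\item[{\rm(ii)}] If $\ell=1$ and $M\geq2$, no separating pair attains a rate above $\kappa_*$.
\item[{\rm(iii)}] Uniformly for $b/a\geq3$ and $\delta\leq1$,
\[
 \pi^2/\kappa_*=4\log\log(b/a)+2\log(1/\delta)+O(1).
\]
\end{itemize}
\end{theorem}
\begin{proof}
(i) We have $g_*([-1,1])=[a^2,b^2]$.
By (R), it suffices to show that every $\lambda=\Pi(x)$, $0<x<\mathsf K$, is regular.

Transfer $\xi$ to the strip by setting $\phi(u)=\xi(t)$ for $u=(2\mathsf K/\pi)\arctan H_{p_*}(t)$.
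The function $\phi$ is continuous, subharmonic and symmetric about the real axis.
It vanishes exactly on $J=[u_0,\mathsf K-u_0]$ and is harmonic elsewhere.
It is less than $\kappa_*$ and tends to $\kappa_*$ as $u$ leaves every compact subset of $\mathcal B$.
In particular, $\xi_1=\inf\{\phi(u):|{\rm Im}\,u|\geq2\mathsf K'\}$ is positive.
Take $\xi_0<\xi_1$.

For $y>0$, the function $\phi(u)-\phi(\overline u+\ii y)$ is superharmonic in $\mathcal B\cap\{{\rm Im}\,u>y/2\}$.
It tends to zero at the boundary, including infinity, and it is positive on $J+\ii y$.
By the minimum principle it is positive everywhere, so $\phi(x\pm\ii y)>\phi(x)$.

Hence $\phi(x+2\ii q\mathsf K')>\max\{\phi(x),\xi_0\}$ for every integer $q\neq0$.
These values tend to $\kappa_*$ from below as $|q|\to\infty$, so they have a minimum $\eta<\kappa_*$.
Then $g_*-\lambda$ has exactly one zero in $E_\eta$.
This zero is simple, because a covering is locally injective.

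(ii) Let a separating pair attain the rate $\kappa$, and fix $\lambda\in F$.
We first show that
\begin{equation}
 f_0(\lambda)=O(\e^{-\kappa N}),\qquad f_1(\lambda)=O(\e^{-\kappa N}).
 \label{eq:decay}
\end{equation}
On $\partial E_{\xi_0}$, the function ${\rm Im}\,g$ is real analytic and not identically zero.
So the curve $g(\partial E_{\xi_0})$ has only finitely many real points.
Choose $A$ with $n=LM+1$, with $\lambda_n=\lambda$, and with distinct $\lambda_1,\dots,\lambda_{n-1}\in(a^2,b^2)$ off this curve.
Then all $f_k(\lambda_j)$ are bounded in $N$.
Choose $\Vin$ for which the rate holds and $\bm w_n\neq\bm0$.

There is a unit vector $\bm z$ orthogonal to $\mathcal R(\hS^{(1)})$.
For $j<n$, we have $|\bm z^\T\bm v_j|\leq\|(I-\mathcal P_V^{(1)})\bm v_j\|_2=O(\e^{-\kappa N})$, and thus $|\bm z^\T\bm v_n|\to1$.
The relations $\sum_j(\bm z^\T\bm v_j)f_k(\lambda_j)\bm w_j=\bm0$ for $k=0,1$ now give \eqref{eq:decay}.

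Next, we show that $g$ continues analytically to $E_{\xi_0+\kappa}$.
The function $h=g-\lambda$ is zero-free near $\overline E_{\xi_0}$.
With $\gamma_l$ as in Proposition~\ref{prop:log}, let
\[
 \eta^*=-\limsup_{l\to\infty}l^{-1}\log|\gamma_l|>\xi_0 .
\]
Suppose that $\eta^*<\xi_0+\kappa$.
Choose $\eta'\in(\xi_0,\eta^*)$ such that
\[
 \eta'':=\min\{\xi_0+\kappa,\,2\eta'-\xi_0\}>\eta^* .
\]
The terms with $q\geq2$ in \eqref{eq:alias} sum to $O(\e^{-2N(\eta'-\xi_0)})$.
Thus \eqref{eq:decay} shows that $\gamma_N$ and $\gamma_{N-1}+\gamma_{N+1}$ are $O(\e^{-N\eta''})$ for even $N$.
Since $\gamma_l\to0$, we also have
\[
 \gamma_{N-1}=\sum_{q\geq0}(-1)^q(\gamma_{N+2q-1}+\gamma_{N+2q+1})=O(\e^{-N\eta''}).
\]
This contradicts the definition of $\eta^*$.
Therefore $\lambda\pm\exp(\sum_lc_lT_l)$ continues $g$ to $E_{\xi_0+\kappa}$ and omits $\lambda$.
By the identity theorem, the continuation is the same for all $\lambda\in F$.
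Hence $g(E_{\xi_0+\kappa})\subset\mathcal U$.

Finally, choose $t_a,t_b\in[-\cosh\xi_0,\cosh\xi_0]$ with $g(t_a)=a^2$ and $g(t_b)=b^2$.
Lift $g$ through $\widetilde\Pi$ to a map $\widetilde g:E_{\xi_0+\kappa}\to\mathbb H$ with $\widetilde g(t_a)=1/p_*$.
The image under $g$ of the segment from $t_a$ to $t_b$ is real, connected and disjoint from $F$, so it lies in $(a_-^2,b_+^2)$.
Uniqueness of path lifting gives $\widetilde g(t_b)=p_*$.

Map $E_{\xi_0+\kappa}$ conformally onto the unit disk so that $t_a\mapsto0$ and $t_b\mapsto x>0$.
The Schwarz lemma, applied to $(p_*\widetilde g-1)/(p_*\widetilde g+1)$, yields $x\geq(p_*^2-1)/(p_*^2+1)$.
The ring $E_{\xi_0+\kappa}\setminus\overline E_{\xi_0}$ has modulus $\kappa$ and separates $t_a,t_b$ from the outer boundary.
Gr\"otzsch's theorem gives $\kappa\leq\mu(x)\leq\mathsf m(p_*)=\kappa_*$.

(iii) In the stated range, $\mathsf K=\log(4b_+/a_-)+O(1)$ and $\mathsf K\geq\pi/2$, so $\mathsf K\asymp\log(b/a)$.
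From $\dn^2u_0=1/(1+\delta)$ and $\mathsf k^2\geq8/9$, we get
\[
 \sn^2u_0=\frac{\delta}{(1+\delta)\mathsf k^2}\leq\frac9{16}.
\]
The elliptic integral for the inverse of $\sn$ then gives $u_0\asymp\sn u_0\asymp\sqrt\delta$.
Since $\cot x\asymp1/x$ on $(0,\pi/4)$, we obtain $p_*\asymp\log(b/a)/\sqrt\delta$.
The claim follows from \eqref{eq:m}.
\end{proof}

Theorem~\ref{thm:cover} shows that, for $\ell=1$ and $M\geq2$, the supremum of the rates of all separating pairs is exactly $\kappa_*$.
Using $g_*$ changes only the shifts and weights in the algorithm of \cite{IS}.

\subsection{A two-valued transformation}
The factor $\log\log(b/a)$ disappears if we allow two shifts per quadrature point.
We use the folding map
\[
 \varphi(\lambda)=\lambda+a^2b^2/\lambda,
\]
which is the low-pass to band-pass substitution of classical filter design.
It maps $\mathcal U$ properly and two-to-one onto $\mathbb C\setminus[a_-^2+b_+^2,\infty)$, and it maps $[a^2,b^2]$ onto $[2ab,a^2+b^2]$.
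Define $p_\circ>1$, $\kappa_\circ$ and $g_\circ$ by
\[
 p_\circ^{-4}=1-\frac{(b-a)^2}{(b_+-a_-)^2},\quad
 \kappa_\circ=\frac{\mathsf m(p_\circ)}2,\quad
 g_\circ(t)=a_-^2+b_+^2-\frac{(b_+-a_-)^2}{p_\circ^2H_{p_\circ}(t)^2}.
\]
Then $g_\circ$ maps $E_{2\kappa_\circ}$ conformally onto $\varphi(\mathcal U)$ and $[-1,1]$ onto $[2ab,a^2+b^2]$.
Since $b_+-a_-\geq\sqrt{1+\delta}\,(b-a)$, we have $p_\circ^4\leq1+1/\delta$.
By \eqref{eq:m},
\begin{equation}
 \pi^2/\kappa_\circ<2\log(16+16/\delta)\quad\mbox{for all } 0<a<b.
 \label{eq:fold}
\end{equation}

Let $\xi_0<2\kappa_\circ$, and let $z_j^\pm$ be the solutions of $\varphi(z)=g_\circ(t_j)$.
They are distinct and non-real, because $g_\circ(t_j)$ is not real.
The \emph{two-valued method} replaces $g'(t_j)(g(t_j)I-C)^{-1}$ in \eqref{eq:method} by
\begin{equation}
 \frac{g_\circ'(t_j)}{z_j^+-z_j^-}\Big(z_j^+(z_j^+I-C)^{-1}-z_j^-(z_j^-I-C)^{-1}\Big).
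 \label{eq:two}
\end{equation}
It solves $\nu=2N\ell$ systems.
The lower bound in the next theorem adapts Gonchar's potential-theoretic argument for Zolotarev numbers \cite{Gonchar}.

\begin{theorem}
\label{thm:fold}
\begin{itemize}
\item[{\rm(i)}] If $L\geq2$, the two-valued method attains every rate below $\kappa_\circ-\xi_0/2$.
\item[{\rm(ii)}] Let $z_1,\dots,z_\nu$ be non-real shifts, possibly repeated, such that $q(\lambda)=\prod_j(\lambda-z_j)$ is a real polynomial.
For every $L$, there are $A$ and $\Vin$ with the following properties.
The only singular value of $A$ in $(a_-,b_+)$ is a simple $\sigma_1\in[a,b]$.
We have $\|\Vin\|_2=\sqrt2$ and $\|\bm w_1\|_2=1$.
The subspace
\[
 \mathcal Q=\mathcal R\big(q(C)^{-1}[\Vin,C\Vin,\dots,C^\nu\Vin]\big)
\]
satisfies $\tan\angle(\bm v_1,\mathcal Q)\geq\frac12\e^{-\kappa_\circ\nu}$.
\end{itemize}
\end{theorem}
\begin{proof}
(i) By partial fractions, \eqref{eq:two} multiplies $\bm v_i$ by $g_\circ'(t_j)/(g_\circ(t_j)-\varphi(\lambda_i))$, which is read as $0$ if $\lambda_i=0$.
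Thus \eqref{eq:range} holds with $f_k\circ\varphi$ in place of $f_k$.
Because $\sigma_j^2\leq\varphi(\lambda_j)$, the proof of Theorem~\ref{thm:main} applies with $\varphi(\lambda_j)$ as the argument of each filter function.

Since $g_\circ$ is injective, all points of $\varphi((a_-^2,b_+^2))$ are regular.
The targets have depth $0$, and $g_\circ$ omits $\varphi(F)$.
Each value $s_j$ occurs at most twice, so (A2) holds for almost every $\Vin$.
Hence the errors are $O(N^\ell\e^{-N\ell(\eta-\xi_0)})$ for every $\eta\in(\xi_0,2\kappa_\circ)$.

(ii) Let $\mathcal G_{\mathcal U}$ and $\mathcal G_E$ be the Green functions of $\mathcal U$ and $E_{2\kappa_\circ}$, and put $\Psi=g_\circ^{-1}\circ\varphi$.
Comparing poles and boundary values in $z$ gives
\[
 \mathcal G_E(\Psi(\lambda),\Psi(z))=\mathcal G_{\mathcal U}(\lambda,z)+\mathcal G_{\mathcal U}(a^2b^2/\lambda,z).
\]
For the arcsine distribution on $[-1,1]$, the mean of $\log|t-s|$ over $s$ is $\xi(t)-\log2$.
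So the mean of $\mathcal G_E(s,t)$ differs from $2\kappa_\circ-\xi(t)$ by a harmonic function with zero boundary values, and the two are equal.
Consequently, some $s\in[-1,1]$ satisfies $\sum_j\mathcal G_E(s,\Psi(z_j))\leq2\kappa_\circ\nu$.
One of the preimages $\lambda^*\in[a^2,b^2]$ of $s$ under $\Psi$ then satisfies $\sum_j\mathcal G_{\mathcal U}(\lambda^*,z_j)\leq\kappa_\circ\nu$.

Let $R=P/q$, where $P$ is a real polynomial of degree at most $\nu$.
The function $\log|R|-\sum_j\mathcal G_{\mathcal U}(\cdot,z_j)$ is subharmonic in $\mathcal U$.
By the maximum principle,
\[
 |R(\lambda^*)|\leq\e^{\kappa_\circ\nu}\sup_F|R| .
\]
These $R$ form a finite-dimensional space with the norm $\sup_F|R|$.
Its dual unit ball is the closure of the convex hull of the signed evaluations at points of $F$, and the interior of the ball lies in the hull itself.
Hence there are finitely many $x_l\in F$ and $y_l\in\mathbb R$ such that
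\[
 R(\lambda^*)=\sum_ly_lR(x_l)\ \mbox{ for all } R,\qquad
 0<\bar y:=\sum_l|y_l|\leq2\e^{\kappa_\circ\nu}.
\]
Take
\[
 A={\rm diag}\big(\sqrt{\lambda^*},\sqrt{x_1}I_L,\sqrt{x_2}I_L,\dots\big),\quad
 \Vin=\big[\bm e_1^\T;\sqrt{|y_1|/\bar y}\,I_L;\sqrt{|y_2|/\bar y}\,I_L;\dots\big].
\]
Then $\Vin^\T\Vin=I+\bm e_1\bm e_1^\T$ and $\bm w_1=\bm e_1$.
Each vector in $\mathcal Q$ is described by $L$ functions $R_1,\dots,R_L$ of the above form.
Its first entry is $R_1(\lambda^*)$, and its other entries are $\sqrt{|y_l|/\bar y}\,R_k(x_l)$.
By the Cauchy--Schwarz inequality,
\[
 |R_1(\lambda^*)|\leq\bar y\Big(\sum_l\frac{|y_l|}{\bar y}R_1(x_l)^2\Big)^{1/2}.
\]
Therefore $\tan\angle(\bm v_1,\mathcal Q)\geq1/\bar y$.
\end{proof}

The subspace $\mathcal Q$ contains everything obtainable from $\Vin$ by linear combinations and one block solve with each listed shift.
The matrices in (ii) depend on the shifts, but the upper bound is uniform over them.
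Indeed, we may take $d=1$ and $\eta_1=\eta$, we have $\beta\leq\sqrt{2M}$, and $\Lambda_1$ is bounded for $s_1\in[-1,1]$ by compactness.
Thus $\kappa_\circ$ is the optimal worst-case rate for non-real shifts fixed in advance.

\section{Comparison of the convergence rates}
\label{sec:compare}
We first find the rates of the two algorithms of \cite{IS}.
In both cases, $a_-^2$ is a point of least depth in $F$.
Its depth is $\arcosh(x\cosh\xi_0)-\xi_0$, where
\[
 x=1+\frac{2(a^2-a_-^2)}{b^2-a^2}\ \mbox{ for } g_{\rm lin},\qquad
 x=1+\frac{\log(1+\delta)}{\log(b/a)}\ \mbox{ for } g_{\exp},
\]
and we assume \eqref{eq:expcond} in the second case.
By (R), every rate below this depth is attained.
Theorem~\ref{thm:sharp}, applied with $LM$ simple targets and $\sigma_{LM+1}=a_-$, shows that no larger rate is attained.
The supremum over $\xi_0$ is $\arcosh x$, approached as $\xi_0\to0$.

The filters of \cite{GPTV,LY} separate $[a^2,b^2]$ from all of $\mathbb R\setminus(a_-^2,b_+^2)$.
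By Zolotarev's solution of his third problem (see \cite{BT}), the best exponent per degree with which a rational function can separate these two sets is
\[
 \mathsf m(\chi^{1/4}),\qquad
 \chi=\frac{(b^2-a_-^2)(b_+^2-a^2)}{(a^2-a_-^2)(b_+^2-b^2)} .
\]

Table~\ref{tab:rates} lists the limiting rates $\kappa$.
The second column gives the order of $1/\kappa$ for $b/a\geq3$ and $\delta\leq1/2$; its last entry is the upper bound \eqref{eq:fold}.
The other columns evaluate the formulas for $\delta=0.1$ and the interval $[10^{-3},10^{-1}]$ of the second model problem in \cite{IS}.

\begin{table}[ht]
\centering
\caption{Limiting rates and asymptotic numbers $\log(10)/\kappa$ of systems per digit.}
\label{tab:rates}
\begin{tabular}{llrr}
\toprule
Method & Order of $1/\kappa$ & $\kappa$ & Systems\\
\midrule
$g_{\rm lin}$ \cite{IS} & $(b/a)/\sqrt\delta$ & 0.0060 & 382\\
$g_{\exp}$ \cite{IS} & $\sqrt{\log(b/a)/\delta}$ & 0.20 & 11.3\\
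Two-interval Zolotarev limit & $\log(b/a)+\log(1/\delta)$ & 0.59 & 3.9\\
$g_*$ (Theorem~\ref{thm:cover}) & $\log\log(b/a)+\log(1/\delta)$ & 0.77 & 3.0\\
Two-valued (Theorem~\ref{thm:fold}) & $O(\log(1/\delta))$ & 0.97 & 2.4\\
\bottomrule
\end{tabular}
\end{table}

The first two rows quantify the advantage of the exponential transformation observed in \cite{IS}.
The table contains asymptotic exponents, and we have not run numerical experiments.
Since $\beta$ and the threshold (A3) depend on the transformation, a larger rate need not give a smaller error for small $N$.

\section{Conclusions}
\label{sec:concl}
We extended the error theorem of Imakura and Sakurai from affine to general analytic transformations, for the trapezoidal rule on an ellipse and under conditions (A1)--(A3).
The new bound has a sharp exponent and constants independent of $\|A\|_2$.
For $\ell=1$ and $M\geq2$, a universal covering map gives the best rate among fixed separating transformations.
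For $L\geq2$, a two-valued transformation reaches the worst-case limit for non-real shifts fixed in advance.

The best single-valued transformation for $\ell\geq2$ and the effect of rounding errors remain open.

\end{document}
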